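\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\mvc}{\mathsf{vc}}
\newcommand{\idle}{\mathsf{idle}}
\newcommand{\sil}{\mathsf{silent}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}

\title{Beating Exhaustive Search for Quantified Boolean Formulas\\ at Every Fixed Clause Density Below Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exhaustive search evaluates a quantified Boolean formula (QBF) in prenex CNF with $n$ variables and $m$ clauses in $O^*(2^n)$ time. For clauses of arbitrary width, Williams obtained an exponential improvement for $m\le 1.29n$, and Chen and Yao extended the range to about $1.33n$. We show that memoized search runs in $O^*(2^{(1-\sigma)n})$ time, with $\sigma=2^{-O(1/\delta)}$, whenever $m\le(2-\delta)n$. More generally, this bound holds for any number of clauses if every matching in the conflict graph has at most $(1-\delta)n$ edges. Polynomial space suffices if that graph has a vertex cover of size $(1-\delta)n$. We also prove that the thresholds and the rate $2^{-\Theta(1/\delta)}$ are conditionally optimal. For the two graph parameters, the assumption is NC-SETH. For the clause density, it is a stronger version of NC-SETH in which the circuits have subquadratic size.
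\end{abstract}

\section{Introduction}
For Boolean satisfiability (SAT), sparsity always helps. For each constant $c$, formulas with $n$ variables and $m\le cn$ clauses can be solved in $O^*((2-\varepsilon_c)^n)$ time for some $\varepsilon_c>0$~\cite{cip06}, where $O^*(\cdot)$ suppresses factors polynomial in $n$ and $m$. The recently announced refutations of the exponential-time hypothesis~\cite{openai,anthropic,gaspers} go much further and give subexponential algorithms for every fixed clause width.

The effect of sparsity on quantified Boolean formulas (QBF) is less well understood. Williams~\cite{williams} studied the clause densities $m/n$ at which exhaustive search can be beaten. His $O^*(1.709^m)$ algorithm does so for $m\le1.29n$. Chen and Yao~\cite{chenyao} analyzed this kind of search through the \emph{conflict graph}, in which two clauses are adjacent if they contain complementary literals. Their bound $O^*(1.685^m)$ extends the range to about $1.33n$, and it improves when the conflict graph has a small vertex cover.

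These results leave a basic question open: up to what density, and up to how much conflict between clauses, is QBF exponentially easier than exhaustive search?

\subsection{Our contributions}
We answer both parts of the question, with unconditional algorithms and conditional lower bounds. Let $\nu$ be the size of a maximum matching of the conflict graph, and let $\mvc$ be the size of a minimum vertex cover. The algorithms place no restriction on the clause width or the quantifier prefix.

\begin{theorem}\label{thm:main}
Let $0<\delta\le1$ and $\sigma=2^{-900/\delta}$.
\begin{enumerate}[(a)]
\item Every QBF with $\nu\le(1-\delta)n$ can be evaluated deterministically in $O^*(2^{(1-\sigma)n})$ time and space.
\item Every QBF with $\mvc\le(1-\delta)n$ can be evaluated deterministically in $O^*(2^{(1-\sigma)n})$ time and polynomial space.
\end{enumerate}
\end{theorem}

Since $\nu\le m/2$, part (a) covers every fixed density below two.

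\begin{corollary}\label{cor:density}
Let $0<\delta\le1$. Every QBF with $m\le(2-\delta)n$ can be evaluated deterministically in $O^*(2^{(1-2^{-1800/\delta})n})$ time and space.
\end{corollary}

The constants are not optimized, and for $m\le1.32n$ the bound of~\cite{chenyao} is much better. However, our second result shows that, conditionally, the range cannot be enlarged and the savings must be exponentially small in $1/\delta$. It uses NC-SETH~\cite{ahvw}, which asserts that satisfiability of polynomial-size circuits of polylogarithmic depth has no exponential improvement over exhaustive search. For the clause density we need the same assertion for circuits of subquadratic size, a stronger and less standard assumption. Both are stated in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:lower}
Fix $0<\delta\le1/10$.
\begin{enumerate}[(a)]
\item Under NC-SETH, QBFs with $\mvc\le(1-\delta)n$ cannot be evaluated in $O^*(2^{(1-2^{-1/\delta})n})$ time. Since $\nu\le\mvc$, the same holds for QBFs with $\nu\le(1-\delta)n$.
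\item Under subquadratic NC-SETH, the same holds for QBFs with $m\le(2-\delta)n$.
\end{enumerate}
\end{theorem}

Let $\delta$ tend to zero. Under the respective hypotheses, QBFs with $\nu\le cn$ have an $O^*((2-\varepsilon)^n)$ algorithm for some $\varepsilon>0$ exactly when $c<1$, and QBFs with $m\le cn$ have one exactly when $c<2$. At a small distance $\delta$ below either threshold, the best possible savings in the exponent are $2^{-\Theta(1/\delta)}$.

The algorithm in Theorem~\ref{thm:main} is the search of~\cite{williams,chenyao}, and our contribution is its analysis. We use the Tutte--Berge formula to construct a single assignment that reveals $\delta n$ opportunities for the search to skip a branch or to merge two branches. We then show that a positive fraction of these opportunities occur, on average, in every sufficiently well-spread set of assignments.

\subsection{Related Work}
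\noindent\textbf{Algorithms for QBF}. For clauses of width three, Williams~\cite{williams} gave a separate algorithm whose running time approaches $2^n$ as the density approaches two. Corollary~\ref{cor:density} reaches this density for arbitrary width. Calabro, Impagliazzo and Paturi~\cite{cip13} reduced $k$-SAT to quantified 3-SAT with two quantifier blocks and few extra variables. Santhanam and Williams~\cite{sw} obtained savings that depend on the number of quantifier blocks, and reduced quantified formulas to quantified CNFs. Our lower bound follows these reductions in using a few innermost variables to evaluate a large predicate. It must also control the number of clauses and their conflicts.

\noindent\textbf{Structural parameters}. Ganian and Szeider~\cite{gs} studied SAT parameterized by the structure of the conflict graph. Chen and Yao~\cite{chenyao} carried this idea to QBF. We use their observation that a vertex cover contains all positive or all negative occurrences of each variable. Their path-counting argument bounds the search tree by $O^*(\sum_{g\le\mvc}\binom ng)$, which gives exponential savings when $\mvc/n$ is a constant below $1/2$. Theorem~\ref{thm:main}(b) raises $1/2$ to $1$. Other parameterizations of QBF are studied in~\cite{eriksson,fichte,gl}.

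\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and states the tools and hypotheses. Section~\ref{sec:algorithm} describes the search and proves Theorem~\ref{thm:main}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}
\noindent\textbf{Notation}. We write $[n]=\{1,\dots,n\}$, and logarithms have base two. For $\alpha\in\{0,1\}^n$ and $I\subseteq[n]$, the restriction of $\alpha$ to $I$ is $\alpha_I$. We identify a set of variables with its set of indices. A CNF is \emph{unate} if no variable occurs in it with both signs.

\noindent\textbf{Problem formulation}. A QBF has the form $Q_1x_1\cdots Q_nx_n\,\F$, where $Q_j\in\{\exists,\forall\}$ and $\F$ is a list of clauses $C_1,\dots,C_m$. Repeated clauses and empty clauses are allowed. We assume that no clause contains two complementary literals, since such a clause can be deleted. The \emph{conflict graph} $G$ has vertex set $[m]$, and $a,b$ are adjacent if $C_a$ contains the negation of a literal of $C_b$. We identify clauses with their indices.

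For an assignment $\alpha\in\{0,1\}^n$, let $R(\alpha)\subseteq[m]$ be the set of clauses that $\alpha$ falsifies. A clause is \emph{live at $j$} under $\alpha$ if none of its literals on $x_1,\dots,x_{j-1}$ is true. The variable $x_j$ is \emph{contested} under $\alpha$ if both $x_j$ and $\neg x_j$ occur in clauses that are live at $j$. Otherwise it is \emph{idle}.

\noindent\textbf{Tools}. We use three classical results.
\begin{itemize}
\item \emph{The Tutte--Berge formula}~\cite{berge}. Every graph $G$ has a vertex set $S$ such that its matching number is $|S|+\sum_K\lfloor|K|/2\rfloor$, where $K$ ranges over the components of $G-S$.
\item \emph{Tur\'an's theorem}. A graph with $r\ge1$ vertices and $e$ edges has an independent set of size at least $r^2/(r+2e)$.
\item \emph{Harris's inequality}~\cite{harris}. Increasing events are positively correlated under the uniform distribution on $\{0,1\}^n$. Hence a uniform assignment satisfies a unate CNF with probability at least $\prod_D(1-2^{-|D|})$, where $D$ ranges over its clauses.
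\end{itemize}

\noindent\textbf{Hypotheses}. Circuits consist of NOT gates and of AND and OR gates with fan-in two. Their size includes the inputs.
\begin{itemize}
\item \emph{NC-SETH}~\cite{ahvw}. For every $\varepsilon>0$ there is $c\ge1$ such that satisfiability of circuits with $N$ inputs, depth at most $\log^cN$ and size at most $N^c$ cannot be decided in $O(2^{(1-\varepsilon)N})$ time.
\item \emph{Subquadratic NC-SETH}. The same holds with size at most $N^{2-1/c}$.
\end{itemize}
Each is implied by the corresponding statement for CNFs of unbounded width whose total length obeys the size bound. To our knowledge, the new algorithms for fixed width~\cite{openai,anthropic,gaspers} refute neither. The hypotheses are used only in Section~\ref{sec:lower}.

\section{Memoized Search Below the Threshold}\label{sec:algorithm}
\subsection{Algorithm description}
Algorithm~\ref{alg:search} is the search of~\cite{williams,chenyao} without early termination. In a state $(i,R)$, the first $i$ variables have values and $R$ is the set of clauses not yet satisfied. The call $\textsc{Search}(0,[m])$ evaluates the formula.

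\begin{algorithm}[ht]
\caption{\textsc{Search}$(i,R)$}\label{alg:search}
\begin{algorithmic}[1]
\State \textbf{if} $i=n$ \textbf{then return} whether $R=\varnothing$;
\State \textbf{if} a value is stored for $(i,R)$ \textbf{then return} it;
\State $R^+\gets\{a\in R: x_{i+1}\in C_a\}$; \quad $R^-\gets\{a\in R:\neg x_{i+1}\in C_a\}$;
\If{$R^+\ne\varnothing$ and $R^-\ne\varnothing$}
  \State $v_0\gets\textsc{Search}(i+1,R\setminus R^-)$; \quad $v_1\gets\textsc{Search}(i+1,R\setminus R^+)$;
  \State $v\gets v_0\vee v_1$ if $Q_{i+1}=\exists$, and $v\gets v_0\wedge v_1$ otherwise;
\ElsIf{$Q_{i+1}=\exists$}
  \State $v\gets\textsc{Search}(i+1,R\setminus(R^+\cup R^-))$;
\Else
  \State $v\gets\textsc{Search}(i+1,R)$;
\EndIf
\State store $v$ for $(i,R)$ and \Return $v$;
\end{algorithmic}
\end{algorithm}

The algorithm branches exactly on contested variables. An idle variable occurs with at most one sign in $R$. It is then optimal for the existential player to make that literal true, and for the universal player to make it false. This proves correctness. Each recursive call gives a value to one variable, where we use $0$ if the variable does not occur in $R$.

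The analysis uses only the following two properties of the search.

\begin{definition}
A nonempty set $\Omega\subseteq\{0,1\}^n$ is a \emph{branching set} for $\F$ if, for any distinct $\alpha,\beta\in\Omega$, the first variable on which they differ is contested under $\alpha$. It is \emph{separated} if the map $\alpha\mapsto R(\alpha)$ is injective on $\Omega$.

For $n\ge1$ and $0<\delta\le1$, the pair $(\F,\Omega)$ is \emph{$\delta$-light} if $\Omega$ is a branching set for $\F$ and one of the following holds:
\begin{enumerate}[(a)]
\item $\Omega$ is separated and $\nu\le(1-\delta)n$;
\item $\mvc\le(1-\delta)n$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:count}
If $(\F,\Omega)$ is $\delta$-light, then $|\Omega|\le2^{(1-\sigma)n}$ with $\sigma=2^{-900/\delta}$.
\end{theorem}

We prove this in the next three subsections and then deduce Theorem~\ref{thm:main}. There are two sources of savings.
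\begin{itemize}
\item If the members of $\Omega$ have many idle variables, they pass through few branchings.
\item If many sets of variables can be flipped without changing $R(\alpha)$, then many assignments share each value of $R$, and a separated set contains at most one of them.
\end{itemize}

\subsection{Decomposing the conflict graph}\label{sec:decompose}
Fix a $\delta$-light pair $(\F,\Omega)$. In case (a), let $S$ be given by the Tutte--Berge formula. In case (b), let $S$ be a minimum vertex cover, so that every component of $G-S$ is a single vertex. In both cases,
\begin{equation}\label{eq:budget}
|S|+\sum_K\lfloor|K|/2\rfloor\le(1-\delta)n,
\end{equation}
where $K$ ranges over the components of $G-S$. A \emph{core clause} is a clause that lies in $S$ or in a component with at least two vertices. Since $|K|\le3\lfloor|K|/2\rfloor$ for $|K|\ge2$, there are at most $3n$ core clauses.

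A variable is \emph{exposed} if both of its literals occur in clauses outside $S$. The clauses outside $S$ that contain an exposed variable span a complete bipartite subgraph with two nonempty sides. They therefore lie in one component of $G-S$, and the variable occurs only in core clauses. In case (b), no variable is exposed.

A nonempty set $T$ of exposed variables is \emph{silent} under $\alpha$ if every clause containing a variable of $T$ is satisfied both by $\alpha$ and by the assignment obtained from $\alpha$ by flipping all of $T$. Let $\sil(\alpha)$ be the maximum number of pairwise disjoint silent sets, and let $\idle(\alpha)$ be the number of idle variables.

\begin{lemma}\label{lem:savings}
If $X$ is uniform on $\Omega$, then
$$\log|\Omega|\le n-\E[\idle(X)]\qquad\text{and}\qquad\log|\Omega|\le n-\frac{\E[\sil(X)]^2}{7n}.$$
\end{lemma}
\begin{proof}
Consider the binary tree of prefixes of members of $\Omega$. The path to $\alpha$ has at most $n-\idle(\alpha)$ nodes with two children. A walk from the root that always picks a uniformly random child thus ends at $\alpha$ with probability at least $2^{\idle(\alpha)-n}$. Summing over $\alpha$ gives $|\Omega|\cdot\E[2^{\idle(X)}]\le2^n$, and Jensen's inequality gives the first bound.

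The second bound is trivial in case (b), so assume that $\Omega$ is separated. Fix $\alpha$ with $r=\sil(\alpha)\ge1$, and let $T_1,\dots,T_r$ be disjoint silent sets. For $I\subseteq[r]$, let $\alpha^I$ be obtained from $\alpha$ by flipping $\bigcup_{i\in I}T_i$. A clause that meets no $T_i$ has the same value under every $\alpha^I$. Any other clause is a core clause and is satisfied by $\alpha$.

Suppose that such a clause $C$ is falsified by some $\alpha^I$. Then the variables of all literals of $C$ that are true under $\alpha$ lie in $\bigcup_{i\in I}T_i$. They cannot all lie in one $T_i$, because flipping $T_i$ alone would then falsify $C$. So we can choose $i\ne i'$ such that $C$ has true literals in both $T_i$ and $T_{i'}$. Join $i$ and $i'$ by an edge. Any $I$ for which $\alpha^I$ falsifies $C$ contains both ends of this edge.

We obtain a graph on $[r]$ with at most $3n$ edges. By Tur\'an's theorem it has an independent set $J$ of size at least $r^2/(r+6n)\ge r^2/(7n)$. For every $I\subseteq J$ we have $R(\alpha^I)=R(\alpha)$. Hence at least $2^{\sil(\alpha)^2/(7n)}$ assignments share the value $R(\alpha)$, and this is also true when $\sil(\alpha)=0$. These sets of assignments are disjoint for distinct $\alpha\in\Omega$. Thus $|\Omega|\cdot\E[2^{\sil(X)^2/(7n)}]\le2^n$, and Jensen's inequality finishes the proof.
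\end{proof}

\subsection{Witness formulas}
We keep the setting of Section~\ref{sec:decompose}. The next lemma is the main step. It provides many simple conditions, each of which guarantees an idle variable or a silent set. Define the \emph{weight} of a CNF $\HH$ by
$$\wt(\HH)=\sum_{D\in\HH}(3/4)^{|D|}.$$

\begin{lemma}\label{lem:witness}
There are a set $J\subseteq[n]$ with $|J|\ge\delta n$ and unate CNFs $\HH_j$ for $j\in J$, none containing an empty clause, such that
\begin{enumerate}[(i)]
\item every $\alpha\in\{0,1\}^n$ satisfies $\HH_j$ for at most $\idle(\alpha)+\sil(\alpha)$ indices $j\in J$;
\item $\sum_{j\in J}\wt(\HH_j)\le27n$.
\end{enumerate}
\end{lemma}
\begin{proof}
We build a random assignment $z$ in steps $j=1,\dots,n$. Along the way some clauses are \emph{charged} and some are \emph{retired}. A clause is \emph{active} at step $j$ if it is live at $j$ under $z$ and was not retired at an earlier step. For a literal $\ell$ of $x_j$, let $A(\ell)$ be the set of active clauses containing $\ell$. Step $j$ uses the first applicable rule below.
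\begin{enumerate}
\item If $A(\ell)$ contains a clause of $S$ for some literal $\ell$ of $x_j$, make $\ell$ true and charge that clause.
\item If some literal $\ell$ of $x_j$ occurs only in core clauses and has $A(\ell)=\varnothing$, call $j$ an \emph{idle root} with literal $\ell$. Choose $z_j$ by a fair coin.
\end{enumerate}
Suppose that neither rule applies. Then $x_j$ is exposed: otherwise one of its literals occurs only in $S$, and Rule 1 or Rule 2 applies to that literal. Consequently $A(x_j)$ and $A(\neg x_j)$ are both nonempty and lie in one component of $G-S$.
\begin{enumerate}\setcounter{enumi}{2}
\item If $|A(\ell)|\ge2$ for some literal $\ell$ of $x_j$, make $\ell$ true and charge two clauses of $A(\ell)$.
\end{enumerate}
In the remaining cases $A(x_j)=\{a\}$ and $A(\neg x_j)=\{b\}$. We call $\{a,b\}$ the \emph{pair} of step $j$. Let $a'$ and $b'$ be the sets of literals of these clauses on variables after $x_j$.
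\begin{enumerate}\setcounter{enumi}{3}
\item If $a'$ or $b'$ is empty, charge $a$ and $b$. Choose $z_j$ to satisfy $b$ if $a'$ is empty, and to satisfy $a$ otherwise.
\item If there are $p\in a'$ and $q\in b'$ that are not complementary, call $j$ a \emph{silent root} with literals $p,q$. Choose $z_j$ by a fair coin.
\item Otherwise $a'=\{p_j\}$ and $b'=\{\neg p_j\}$, where $p_j$ is a literal of some $x_k$ with $k>j$. Call $j$ a \emph{link} with \emph{parent} $k$. Charge and retire $a$ and $b$, and choose $z_j$ by a fair coin.
\end{enumerate}

\noindent\textbf{Counting roots}. A clause charged at step $j$ is satisfied at that step, is retired at that step, or has no later variable. So no clause is charged twice. Rule 1 charges a clause of $S$, while Rules 3, 4 and 6 charge two clauses of one component of $G-S$. By~\eqref{eq:budget}, these four rules are used at most $(1-\delta)n$ times in total. The set $J$ of roots therefore has size at least $\delta n$, for every outcome of the coins.

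\medskip\noindent\textbf{Constructing the formulas}. For a root $j$, let $T_j$ consist of $j$ and all links whose chain of parents leads to $j$. The sets $T_j$ are pairwise disjoint, and $j=\max T_j$. Let $B_j$ be the set of clauses that belong to no pair of a step in $T_j$ and
\begin{itemize}
\item contain $\ell$, if $j$ is an idle root with literal $\ell$;
\item contain a variable of $T_j$, if $j$ is a silent root.
\end{itemize}
All clauses of $B_j$ are core clauses. For $C\in B_j$, let $f=f(C,j)$ be the least index in $T_j$ whose variable occurs in $C$.

We claim that $C$ is not live at $f$ under $z$. First, $C$ is not active at step $f$. Indeed, if $f$ is a link or a silent root, the only active clauses containing the variable $x_f$ are those of its pair. If $f$ is an idle root, then $f=j$ and $A(\ell)=\varnothing$. Second, $C$ was not retired at a link $i<f$. If it were, its only variable after $x_i$ would be that of the parent of $i$. This parent would be $f$, so $i\in T_j$, contrary to $C\in B_j$. The claim follows.

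Let $D(C,j)$ be the set of literals of $C$ on variables before $x_f$ that are true under $z$. By the claim it is nonempty. Its variables precede $x_j$ and, by the choice of $f$, lie outside $T_j$. The formula $\HH_j$ consists of the clauses $D(C,j)$ for $C\in B_j$, together with the following unit clauses.

\emph{Idle root with literal $\ell$.} For each link $i$ with parent $j$, exactly one clause in the pair of $i$ contains $\ell$. Add the literal of this clause on $x_i$ as a unit clause. Every clause containing $\ell$ lies in $B_j$ or in the pair of a link with parent $j$. Hence an assignment satisfying $\HH_j$ satisfies each such clause by a variable before $x_j$, and so makes $x_j$ idle.

\emph{Silent root with literals $p,q$.} Add the unit clauses $p$, $q$ and $x_j$. Then go through the links $i\in T_j$ in decreasing order, and add a unit clause that fixes $x_i$ to the already determined value of $\neg p_i$. Let $\alpha$ satisfy $\HH_j$. The two clauses in the pair of a link $i\in T_j$ contain $x_i\vee p_i$ and $\neg x_i\vee\neg p_i$, respectively. Both hold when $x_i=\neg p_i$, and this equation survives flipping $T_j$. The pair of $j$ and the clauses of $B_j$ are satisfied by literals outside $T_j$. Links and silent roots are exposed, so $T_j$ is silent under $\alpha$.

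This proves (i). Each $\HH_j$ is unate: its literals before $x_j$ and outside $T_j$ agree with $z$, each variable of $T_j$ occurs at most once, and its only possible literals after $x_j$ are $p$ and $q$.

\medskip\noindent\textbf{Bounding the weight}. There are at most $\sum_{j\in J}(|T_j|+2)\le3n$ added unit clauses, and their total weight is at most $3n$.

Fix a core clause $C$. List, in order, the steps that toss a coin and whose variable occurs in $C$. Let $\xi_h\in\{0,1\}$ indicate that the $h$-th of these coins makes the literal of $C$ true, and extend the sequence by fresh fair bits. Whether a step tosses a coin is decided before the toss, so the $\xi_h$ are independent fair bits. The steps $f(C,j)$, over all roots $j$ with $C\in B_j$, are distinct members of the list. If $f(C,j)$ is its $(h+1)$-st member, then $|D(C,j)|\ge\xi_1+\dots+\xi_h$. Therefore
$$\E\Big[\sum_{j:\,C\in B_j}(3/4)^{|D(C,j)|}\Big]\le\sum_{h\ge0}\E\big[(3/4)^{\xi_1+\dots+\xi_h}\big]=\sum_{h\ge0}(7/8)^h=8.$$
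There are at most $3n$ core clauses, so the expected total weight is at most $3n+24n$. Some outcome of the coins therefore satisfies (ii).
\end{proof}

\subsection{An exponential bound}
By Harris's inequality, a witness formula of small weight holds with constant probability under the uniform distribution on $\{0,1\}^n$. We need this for the uniform distribution on $\Omega$, which may be an exponentially small part of the cube. To bridge the gap we use blockwise density and the conditioning argument of G\"o\"os, Lovett, Meka, Watson and Zuckerman~\cite{glmwz}.

Call a random $X\in\{0,1\}^n$ \emph{$\theta$-spread} if $\Pr[X_I=a]\le2^{-(1-\theta)|I|}$ for all $I\subseteq[n]$ and $a\in\{0,1\}^I$.

\begin{lemma}\label{lem:spread}
Let $\kappa\ge16$ be an integer, let $\theta=2^{-8\kappa}$, and let $X$ be $\theta$-spread. If $\HH$ is a unate CNF with no empty clause and $\wt(\HH)\le\kappa$, then $X$ satisfies $\HH$ with probability at least $4^{-\kappa}/2$.
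\end{lemma}
\begin{proof}
Call a clause \emph{short} if it has at most $12\kappa$ literals, and \emph{long} otherwise. We use $2^{-5}\le(3/4)^{12}\le2^{-4}$. There are at most $\kappa2^{5\kappa}$ short clauses, so they involve $L\le12\kappa^22^{5\kappa}\le2^{6\kappa}/4$ variables. Thus $\theta L\le4^{-\kappa}/4$.

We have $1-u\ge4^{-u}$ for $0\le u\le1/2$. By Harris's inequality, a uniform assignment satisfies all short clauses with probability at least $4^{-\sum_D2^{-|D|}}\ge4^{-\kappa}$. Under $X$, each assignment to the $L$ variables is at most $2^{\theta L}\le1+\theta L$ times as likely as under the uniform distribution. So $X$ falsifies some short clause with probability at most
$$(1+\theta L)(1-4^{-\kappa})\le1-\tfrac34\cdot4^{-\kappa}.$$

A long clause $D$ is falsified with probability at most
$$2^{-(1-\theta)|D|}\le(9/16)^{|D|}\le2^{-4\kappa}(3/4)^{|D|}.$$
The sum over all long clauses is at most $\kappa2^{-4\kappa}\le4^{-\kappa}/4$. A union bound proves the lemma.
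\end{proof}

\begin{lemma}\label{lem:notspread}
Let $(\F,\Omega)$ be $\delta$-light, let $\kappa=\lceil54/\delta\rceil$, and let $\theta=2^{-8\kappa}$. A uniform element $X$ of $\Omega$ is not $\theta$-spread.
\end{lemma}
\begin{proof}
Suppose that it is. In Lemma~\ref{lem:witness}, at most $27n/\kappa\le\delta n/2$ formulas have weight above $\kappa$, so at least $\delta n/2$ have weight at most $\kappa$. Lemma~\ref{lem:spread} gives
$$\E[\idle(X)+\sil(X)]\ge\delta n\cdot4^{-\kappa}/4.$$
On the other hand, the spread condition for $I=[n]$ gives $\log|\Omega|\ge(1-\theta)n$. By Lemma~\ref{lem:savings},
$$\E[\idle(X)+\sil(X)]\le(\theta+\sqrt{7\theta})n\le4\cdot16^{-\kappa}n.$$
Together these imply $4^\kappa\le16/\delta$, which is false because $\kappa\ge54/\delta$.
\end{proof}

It remains to pass from a large set to a spread one by fixing variables. The usual restriction of a CNF is unsuitable, because a clause satisfied by a late variable may be needed to keep earlier variables contested. We truncate such clauses instead of deleting them.

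\begin{lemma}\label{lem:restrict}
Let $\Omega$ be a branching set for $\F$. Let $I\subseteq[n]$ and $a\in\{0,1\}^I$ be such that $\Omega'=\{\alpha_{[n]\setminus I}:\alpha\in\Omega,\ \alpha_I=a\}$ is nonempty. Then $\Omega'$ is a branching set for a CNF $\F'$ on the remaining variables whose conflict graph is a subgraph of $G$. If $\Omega$ is separated for $\F$, then $\Omega'$ is separated for $\F'$.
\end{lemma}
\begin{proof}
It suffices to fix one variable $x_i$. If its value satisfies a clause, truncate that clause to its literals on variables before $x_i$. From every other clause, remove the literal on $x_i$ if there is one. Clauses only lose literals, so no conflict is created.

Let $\alpha\in\Omega$ have the fixed value at $i$, and let $\alpha'$ be its projection. Suppose that a clause is live at $j\ne i$ under $\alpha$ and contains a literal of $x_j$. If the clause was truncated, then $j<i$. In either case its new version keeps that literal and is live at $j$ under $\alpha'$. So contested variables remain contested, and $\Omega'$ is a branching set.

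Finally, $R(\alpha)$ is obtained from the set of clauses of $\F'$ falsified by $\alpha'$ by removing the truncated ones. The latter set thus determines $R(\alpha)$, so separation is preserved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Let $\kappa=\lceil108/\delta\rceil$ and $\theta=2^{-8\kappa}$. Then $\theta\delta/2\ge2^{-872/\delta}\cdot2^{-2/\delta}\ge\sigma$. Suppose for a contradiction that $|\Omega|>2^{(1-\theta\delta/2)n}$, and let $X$ be uniform on $\Omega$.

Choose $I$ and $a$ with $|I|$ as large as possible subject to $\Pr[X_I=a]\ge2^{-(1-\theta)|I|}$. The empty set satisfies this condition, so a choice exists. Counting the members of $\Omega$ that extend $a$ gives
$$2^{n-|I|}\ge|\Omega|\cdot2^{-(1-\theta)|I|},$$
and hence $|I|<\delta n/2$.

Apply Lemma~\ref{lem:restrict} to obtain $(\F',\Omega')$ on $n'>(1-\delta/2)n$ variables. Since $(1-\delta)n\le(1-\delta/2)n'$, this pair is $(\delta/2)$-light. A uniform element of $\Omega'$ is $\theta$-spread, since any violating partial assignment could be appended to $a$ to enlarge $I$. This contradicts Lemma~\ref{lem:notspread} with $\delta/2$ in place of $\delta$.
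\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Fix $i$, and let $\F^{(i)}$ be obtained from $\F$ by deleting all literals on variables after $x_i$. We regard it as a CNF on all $n$ variables. Its conflict graph is a subgraph of $G$. For each reachable state $(i,R)$, choose one sequence of recursive calls leading to it, and extend the resulting assignment by zeros. This assignment falsifies exactly the clauses $R$ of $\F^{(i)}$. Two such assignments first differ at a variable on which the search branched. They therefore form a separated branching set for $\F^{(i)}$. By Theorem~\ref{thm:count}, there are at most $(n+1)2^{(1-\sigma)n}$ reachable states over all $i$. Each costs polynomial time when the stored values are kept in a balanced search tree.

(b) Run Algorithm~\ref{alg:search} without storing any values. This uses polynomial space. The recursion tree has depth $n$, and the assignments at its leaves form a branching set for $\F$. By Theorem~\ref{thm:count}, it has at most $2^{(1-\sigma)n}$ leaves.
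\end{proof}

\section{Conditional Optimality}\label{sec:lower}
The reduction has two parts. First, a few innermost variables can evaluate a shallow monotone circuit on the truth values of the other clauses. Second, a family of clauses slightly below the threshold can store almost one bit per variable in a form that a monotone circuit can read.

The first part encodes the standard game for circuit evaluation~\cite{cks}, in the spirit of~\cite{cip13,sw}. We write $[D]$ for the truth value of a clause $D$.

\begin{lemma}\label{lem:game}
Let $D_1,\dots,D_M$, with $M\ge4$, be clauses over a variable set $Z$. Let $\Gamma$ be a monotone circuit with $M$ inputs, size $s$ and depth $d\ge1$. In polynomial time one can construct a quantifier prefix $\Pi$ on new variables and a CNF $\F$ such that, for every assignment to $Z$,
$$\Pi\,\F\text{ is true}\iff\Gamma([D_1],\dots,[D_M])=1.$$
The CNF consists of
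\begin{itemize}
\item the clauses $D_1,\dots,D_M$, each extended by two positive literals of new variables;
\item \emph{table clauses}, which contain only positive literals of new variables;
\item \emph{definition clauses}, which contain only new variables.
\end{itemize}
The construction can be made to satisfy either one of the following bounds.
\begin{enumerate}[(a)]
\item There are $O((d+\sqrt M)\log^2s)$ new variables and definition clauses.
\item There are $O(d\sqrt s\log^2s)$ new variables, definition clauses and table clauses.
\end{enumerate}
\end{lemma}
\begin{proof}
Number the nodes of $\Gamma$ from $0$, inputs first, using $\lambda=\lceil\log s\rceil$ bits. For bits $a,b$, let $\nxt(g,a,b)$ be child number $a$ of $g$ if $g$ is an AND gate, child number $b$ if $g$ is an OR gate, and $g$ itself otherwise. Let $g_0$ be the output node, and put $g_i=\nxt(g_{i-1},a_i,b_i)$. By induction on the depth, $\Gamma$ outputs $1$ if and only if
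$$\forall a_1\exists b_1\cdots\forall a_d\exists b_d:\ \text{the input }g_d\text{ has value }1.$$
The prefix $\Pi$ starts with these quantifiers. All other new variables, including the bits of $g_1,\dots,g_d$, follow in one existential block. The equations defining the $g_i$ amount to $d\lambda$ constraints, one per bit, each on between $3$ and $\lambda+3$ variables.

For a tuple $v$ of variables and a string $c$, an \emph{indicator} $\langle v=c\rangle$ or $\langle v\ne c\rangle$ is a new variable that is forced to equal the stated condition by $O(|v|)$ definition clauses. Consider one constraint on $v=(v_1,\dots,v_L)$.

For (a), add the table clause $\bigvee_{h=1}^L\langle v_h\ne c_h\rangle$ for every forbidden string $c$. This needs $O(\lambda)$ indicators and definition clauses per constraint.

For (b), split $v$ into two nearly equal halves $v',v''$. For every value $c'$ of $v'$, add the table clause
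$$\langle v'\ne c'\rangle\vee\bigvee_{c'':\ (c',c'')\text{ is allowed}}\langle v''=c''\rangle.$$
This needs $O(\sqrt s)$ indicators and table clauses, and $O(\lambda\sqrt s)$ definition clauses, per constraint.

Finally, split the lowest $\lceil\log M\rceil$ bits of $g_d$ into nearly equal halves $w',w''$. If the input for $D_j$ has bits $(c',c'')$ in these positions, add the clause
$$D_j\vee\langle w'\ne c'\rangle\vee\langle w''\ne c''\rangle.$$
This needs $O(\sqrt M)$ indicators and $O(\lambda\sqrt M)$ definition clauses.

Given the $a_i$ and $b_i$, the table and definition clauses force a unique assignment to the last block. Under that assignment, the extended clauses require exactly that the input $g_d$ have value $1$.
\end{proof}

For the second part, define a \emph{group} to consist of variables $u_1,\dots,u_t,y$ and the clauses
\begin{equation}\label{eq:group}
(u_h)\ \text{ and }\ (\neg u_h\vee y)\quad\text{for }h\in[t],\qquad\text{and}\qquad(\neg y).
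\end{equation}
A group has $t+1$ variables and $2t+1$ clauses. Its $t$ binary clauses form a vertex cover of its conflict graph. Unless all $u_h$ are zero, $y$ equals the conjunction of the binary clauses, so no unit clause $(y)$ is needed to read it. To read the $u_h$ monotonically we restrict them to a fixed Hamming weight, as in Berkowitz's treatment of slice functions~\cite{berkowitz}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $t=\lceil1/\delta\rceil-2$. Then $t\ge8$ and $t+1<1/\delta\le t+2$.

\medskip\noindent\textbf{Encoding the inputs}. A \emph{block} consists of $k$ disjoint groups. There are $(2^t-1)^k$ assignments to its $u$-variables in which no group is all zero. Let $\mathcal C$ be a largest subset of them with a common Hamming weight, so that $|\mathcal C|\ge(2^t-1)^k/(tk)$. Put $r=\lfloor\log|\mathcal C|\rfloor$ and fix a surjection $\pi:\mathcal C\to\{0,1\}^r$.

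A block is \emph{valid} if its $u$-variables take a value in $\mathcal C$. A valid block stores $r+k$ bits, namely $\pi(u)$ and its $k$ variables $y$. The number of stored bits per variable is $\rho=(r+k)/((t+1)k)$. As $k\to\infty$, it tends to
$$1+\frac{\log(1-2^{-t})}{t+1}\ge1-\frac{2^{1-t}}{t+1}>1-2^{-t-2}\ge1-2^{-1/\delta}.$$
Fix $k$, depending only on $\delta$, such that $\rho>1-2^{-1/\delta}$.

Let $\Lambda$ be a circuit with $N$ inputs, size $s$ and depth $d$. Take $\lceil N/(r+k)\rceil$ blocks, and identify the inputs of $\Lambda$ with $N$ of the stored bits. The blocks have $n_0=N/\rho+O(1)$ variables. Add one variable $e$ and the clauses $(e)$ and $(\neg e)$.

\medskip\noindent\textbf{Reading the inputs}. We define two monotone circuits in the truth values of these clauses. The circuit $\mathsf{Test}$ is the conjunction of all values $[\neg y]$ and, for every block, of
$$\bigvee_{c\in\mathcal C}\Big(\bigwedge_{h:\,c_h=1}[u_h]\ \wedge\bigwedge_{h:\,c_h=0}[\neg u_h\vee y_{(h)}]\Big).$$
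Here $h$ ranges over the $u$-variables of the block, and $y_{(h)}$ is the $y$-variable in the group of $u_h$. Thus $\mathsf{Test}$ is true exactly when all $y$-variables are zero and all blocks are valid.

Now suppose that all blocks are valid. Since the members of $\mathcal C$ have equal weight, a block takes the value $c\in\mathcal C$ exactly when $\bigwedge_{h:\,c_h=1}[u_h]$ holds. Each bit of $\pi(u)$, and its negation, is a disjunction of such terms. In each group, $\neg y=[\neg y]$ and $y=\bigwedge_{h\in[t]}[\neg u_h\vee y]$. So every input literal of $\Lambda$ has a monotone formula of constant size. Push the negations of $\Lambda$ to its inputs and substitute these formulas. The resulting monotone circuit $\mathsf{Eval}$ computes $\Lambda$ on the stored bits whenever all blocks are valid.

Let $\Gamma=([e]\wedge\mathsf{Test})\vee([\neg e]\wedge\mathsf{Eval})$. It has $M=O(N)$ inputs, size $O(s+N)$ and depth $d+O(\log N)$. Writing $\mathbf u$ and $\mathbf y$ for all the $u$- and $y$-variables, we have
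$$\exists\mathbf u\,\forall e\,\exists\mathbf y\ \Gamma\iff\Lambda\text{ is satisfiable}.$$
Indeed, the case $e=1$ can be met exactly when all blocks are valid. For valid blocks, the case $e=0$ can be met exactly when the bits stored in $\mathbf u$ extend to a satisfying input of $\Lambda$.

Lemma~\ref{lem:game} turns the left side into an equivalent QBF $\exists\mathbf u\,\forall e\,\exists\mathbf y\,\Pi\,\F$. New variables occur negatively only in definition clauses. Hence the definition clauses, together with the extensions of $(e)$ and of the binary clauses in~\eqref{eq:group}, form a vertex cover of the conflict graph.

\medskip\noindent\textbf{Parameters}. For part (a), let $d\le\log^cN$ and $s\le N^c$ for a constant $c$, and use version (a) of Lemma~\ref{lem:game}. Then
$$n=n_0+o(N),\qquad\mvc\le\Big(1-\frac1{t+1}\Big)n_0+o(N).$$
For part (b), let $d\le\log^cN$ and $s\le N^{2-1/c}$, and use version (b). Then
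$$n=n_0+o(N),\qquad m\le\Big(2-\frac1{t+1}\Big)n_0+o(N).$$
Since $1/(t+1)>\delta$, for large $N$ we get $\mvc\le(1-\delta)n$ in part (a) and $m\le(2-\delta)n$ in part (b). In both parts the QBF is constructed in polynomial time.

An $O^*(2^{(1-2^{-1/\delta})n})$ algorithm for these QBFs would decide the satisfiability of $\Lambda$ in time $2^{(1-2^{-1/\delta})N/\rho+o(N)}$. The constant $(1-2^{-1/\delta})/\rho$ is smaller than $1$ and does not depend on $c$. This contradicts the respective hypothesis.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Memoized search is exponentially faster than exhaustive search for QBF whenever $\nu/n$ is bounded below one, and in particular at every fixed clause density below two. The threshold for $\nu$ and the rate $2^{-\Theta(1/\delta)}$ are optimal under NC-SETH. The same holds for the clause density under subquadratic NC-SETH.

We leave three questions open. What is the optimal constant in the exponent of the rate? Can Corollary~\ref{cor:density} be achieved in polynomial space? Can Theorem~\ref{thm:lower}(b) be based on NC-SETH itself? An obstacle to the last is that a QBF with $O(n)$ clauses is described by $O(n^2)$ bits, so it cannot directly store a larger circuit.

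\end{document}
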